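# The Cost of Incomplete Action Coverage for Parameter Recovery in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for recovering the kernels of a partially observable Markov decision process (POMDP) usually require the behavior policy to try every action after every observation. We determine the cost of dropping this requirement. An action mask specifies which actions are permitted at each observation, and we attach to every mask a combinatorial quantity $d$, its ladder depth. Consider undercomplete POMDPs whose kernel entries and singular values are at least $\sigma$. When $d\ge1$, recovery to accuracy $\varepsilon$ under the mask has minimax sample complexity $\sigma^{-\Theta(d)}\varepsilon^{-2}$, up to a factor $\log(1/\varepsilon)$. When $d=0$, it is polynomial. The lower bound covers all adaptive policies, even with a known observation kernel. The upper bound uses a memoryless policy and holds for every candidate with a small likelihood gap. For example, with $S$ states, $S$ observations and two actions, withholding each action at a different one percent of the observations raises the sample complexity from polynomial to $S^{\Theta(\log S)}$.

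## 1 Introduction

In a POMDP, a controller sees noisy signals of a hidden state and takes actions that move the state. Estimates of the transition and observation kernels allow it to track the state and to evaluate policies that were never run. The quality of these estimates depends on the policy that produced the data.

Zhang et al. (2026) prove that any candidate model with a small likelihood gap has kernels close to the true ones, up to relabeling of the states. In the undercomplete regime, their Theorem 3.14 has polynomial constants. Its coverage condition, their Assumption 3.2, is that every action has probability at least $\pi_{\min}>0$ after every observation. They leave open the characterization of weaker conditions on the behavior policy.

### 1.1 Motivation

Full coverage is often unavailable. A clinical protocol may rule out a drug after certain test results, and an interlock may disable a motor after certain sensor readings.

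Observation noise appears to help. A forbidden observation-action pair never occurs, but every *state*-action pair still does, because each state sometimes emits an observation that permits the action. One might therefore expect polynomial sample complexity to survive. The difficulty is that the learner must also tell which state was present on those occasions.

This leads to our question: for a given pattern of permitted actions, how many samples does kernel recovery require?

### 1.2 Related work

**Recovery under full coverage.** Azizzadenesheli et al. (2016) analyze spectral estimation under memoryless policies with a positive minimum action probability. Zhang et al. (2026), the closest work to ours, make the same assumption in the undercomplete regime. Their exponential lower bound concerns overcomplete models. Russo et al. (2025) allow deterministic policies when the observation model is known. In their setting the action is chosen before the current state emits, so the restriction studied here does not arise.

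**Lower bounds for revealing POMDPs.** Liu et al. (2022) and Chen et al. (2023) study learners whose actions are unrestricted. Jajoo (2026) and Luo et al. (2026) prove off-policy evaluation lower bounds that are exponential in the horizon and rely on history-dependent logging. Our instances are one-step revealing, mix in constant time, and are hard for every policy that respects the mask.

**Techniques.** The passage from likelihood to prediction error follows Liu et al. (2022) and Zhang et al. (2026). Organizing the analysis around the conditioning of predictive beliefs is also due to the latter. Identifying the latent basis by comparing observable operators is standard in spectral methods (Mossel and Roch, 2006). Our cut-packing lemma adapts the moat-growing argument of Goemans and Williamson (1995).

### 1.3 Contributions

**A lower bound for every action mask.** We construct well-conditioned POMDPs whose sample complexity is exponential in the ladder depth. The bound also accounts for policies that occasionally violate the mask.

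**A matching likelihood-to-parameter guarantee.** For every mask of finite depth, we prove a recovery bound with the same exponent up to a universal factor. Under full coverage, the argument gives error proportional to $\pi_{\min}^{-1/2}$, which is optimal.

**Explicit rates.** With a fixed number of actions, polynomial recovery requires some action to be permitted at all but a bounded number of observations. With $A$ actions assigned to overlapping bands of observations, the sample complexity is $S^{\Theta(A\log(S/A))}$.

### 1.4 Paper organization

Section 2 defines the model. Section 3 states the results, and Sections 4 and 5 discuss them. The appendices contain the proofs.

## 2 Problem setup

There are $S$ states, $A$ actions, and an observation set $\Omega$ of size $N$, where $4\le S\le N$. A parameter $\theta=(\mu,O,\{T^a\})$ consists of an initial distribution and column-stochastic kernels. At time $t$, the state emits $o_t\sim O(\cdot\mid s_t)$, the policy chooses $a_t$, and the next state is $s_{t+1}\sim T^{a_t}(\cdot\mid s_t)$.

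The data are one trajectory $(o_{1:n},a_{1:n})$, with log-likelihood
$$
\ell_n(\theta)=\log\sum_{s_{1:n}}\mu(s_1)\prod_{t\le n}O(o_t\mid s_t)\prod_{t<n}T^{a_t}(s_{t+1}\mid s_t).
$$
Write $D_o=\operatorname{diag}(O(o\mid\cdot))$. The predictive belief $b_t$ is the law of $s_t$ given the history $\mathcal F_{t-1}$ of the first $t-1$ observations and actions. Thus $b_{t+1}\propto T^{a_t}D_{o_t}b_t$.

We measure error by
$$
\operatorname{dist}(\theta,\theta')=\min_P\max\Big\{\|OP-O'\|_{1,\rm ent},\ \max_a\|P^\top T^aP-T'^a\|_{1,\rm ent}\Big\}\le 2S,
$$
where $P$ ranges over permutation matrices and $\|\cdot\|_{1,\rm ent}$ is the entrywise $\ell_1$ norm. Unmarked norms are Euclidean or spectral.

Fix $0<\sigma\le\min\{1/(16N),1/A\}$.

**Assumption 2.1.** The true parameter lies in the class $\Theta_\sigma$ of parameters for which all entries and all singular values of $O$ and of every $T^a$ are at least $\sigma$.

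Candidate parameters are unrestricted $S$-state POMDPs.

A *mask* $\Gamma=(\Omega_a)_a$ is a collection of nonempty sets covering $\Omega$. Action $a$ is permitted at $o$ if $o\in\Omega_a$. A *violation* is a time with $o_t\notin\Omega_{a_t}$.

A nonempty family $\mathcal J$ of actions is *connected* if the intersection graph of its sets $\Omega_a$ is connected. It *covers* $\Omega_{\mathcal J}=\bigcup_{a\in\mathcal J}\Omega_a$. The mask is connected if the family of all actions is.

Let $n^*(\Gamma,S,\sigma,\varepsilon)$ be the least $n$ for which some violation-free policy and some estimator achieve error at most $\varepsilon$, with probability at least $3/4$, throughout $\Theta_\sigma$. The policy may be randomized and history-dependent.

The letter $C$ denotes universal constants. We write $x\lesssim y$ for $x\le\sigma^{-C}y$. This notation absorbs polynomial factors in $S,N,A$.

## 3 Main result

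### 3.1 Lower bound

A *cut* is a triple $(F,x,y)$ with $x\in F\subset\Omega$ and $y\in\Omega\setminus F$. The observations $x,y$ are its *marks*. Action $a$ *crosses* the cut if $\Omega_a$ meets both $F$ and its complement.

A *system* is a collection of cuts whose marks are all distinct. The same set $F$ may occur repeatedly. The *load* of a system is the largest number of its cuts crossed by one action.

**Definition 3.1.** A *ladder of depth $h$* is a chain of systems $\mathcal C_0\supseteq\cdots\supseteq\mathcal C_h\ne\varnothing$ such that
$$
|\mathcal C_l|-|\mathcal C_{l+1}|\ge\operatorname{load}(\mathcal C_l)\qquad(0\le l<h).
$$
The *ladder depth* $d=d(\Gamma,S)$ is the supremum of $h$ over ladders with $|\mathcal C_0|\le S/2$.

Equivalently, every action leaves at least $|\mathcal C_{l+1}|$ cuts of $\mathcal C_l$ uncrossed. In a connected mask every cut is crossed by some action, so $d<S/2$. A disconnected mask has a cut that no action crosses, so $d=\infty$.

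To interpret the definition, let a hidden bit shift observation probability between $F$ and its complement. If the chosen action does not cross the cut, the action itself determines on which side the observation fell. Its transition matrix can then be designed to cancel the evidence about the bit. A ladder provides enough room to repeat this cancellation $h$ times, whichever permitted actions are chosen.

**Theorem 3.2.** Let $h$ be an integer with $1\le h\le d$, and let $\gamma,\eta\in(0,1/2]$. There are parameters $\theta,\theta'$, with the same initial distribution and observation kernel, that satisfy the following.

1. All observation probabilities are at least $1/(16N)$, and all transition probabilities are at least $1/(4S)$. In both models,
$$\|Ox\|_1\ge\tfrac14\|x\|_1,\qquad \|T^ax\|_1\ge\tfrac{\gamma^2}{4}\|x\|_1\qquad\text{for all }x,a.$$
2. $\operatorname{dist}(\theta,\theta')\ge\eta/3$.
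3. For every policy making $\nu$ violations in expectation under $\theta$, the length-$n$ trajectory laws satisfy
$$\operatorname{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le2\eta^2(n\gamma^h+2\nu).$$

*Proof.* See Appendix A. ∎

**Corollary 3.3.** Let $d\ge1$ and $\varepsilon\le1/16$. Suppose that, throughout $\Theta_\sigma$, a procedure makes at most $\nu$ expected violations and has error at most $\varepsilon$ with probability at least $3/4$. Then, with $\sigma^\infty=0$,
$$
n\sigma^{d/4}+2\nu\ge\frac1{256\varepsilon^2}.
$$

*Proof.* Take $\gamma=\sigma^{1/4}$ and $\eta=8\varepsilon$. The singular values of both models are at least $\gamma^2/(4\sqrt N)\ge\sigma$, so both lie in $\Theta_\sigma$. Their distance exceeds $2\varepsilon$. The procedure's success therefore forces the trajectory laws to have total variation distance at least $1/2$. Pinsker's inequality gives $\operatorname{KL}\ge1/2$. Take $h=d$, or let $h\to\infty$ if $d=\infty$. ∎

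### 3.2 Matching recovery guarantee

We next show that ladders are the only obstruction. The argument follows the subspaces spanned by the beliefs reachable in successive steps. The first lemma turns slow growth of such a subspace into a set of observations that is hard to cover.

**Lemma 3.4.** Suppose Assumption 2.1 holds. Let $V\subset\mathbb R^S$ have codimension $u\ge1$ and contain a probability vector with entries at least $\sigma$. Let $\Pi_o$ be the orthogonal projection onto $D_oV$, and put $Q_a=\sum_{o\in\Omega_a}\Pi_o$. Let $w$ be the minimum, over $a$, of the number of eigenvalues of $Q_a$ below $\sigma^{14}$.

Then $w\le u$, and there is a nonempty $Y\subseteq\Omega$ with $|Y|\le4u$ such that every connected family $\mathcal J$ satisfies
$$
|Y\setminus\Omega_{\mathcal J}|\ge u-|\mathcal J|(u-w).\tag{1}
$$

*Proof.* See Appendix B. ∎

A long sequence of such sets produces a deep ladder.

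**Lemma 3.5.** Let $S>u_0>\cdots>u_L=0$ be integers. Suppose that, for every $l<L$, a nonempty set $Y_l$ of size at most $4u_l$ satisfies (1) with $(u,w)=(u_l,u_{l+1})$. Then $L\le C(1+d)$.

*Proof.* See Appendix C. ∎

Together, these lemmas bound the time needed to excite every latent direction.

**Lemma 3.6.** Suppose Assumption 2.1 holds and $\Gamma$ is connected. Let $\pi$ be memoryless, with $\pi(a\mid o)\ge\sigma$ whenever $o\in\Omega_a$. There is an integer $1\le L\le C(1+d)$ such that
$$
\mathbb E[b_{t+L}b_{t+L}^\top\mid\mathcal F_{t-1}]\succeq\sigma^{21L}I\qquad(t\ge2).
$$

*Proof.* See Appendix D. ∎

**Theorem 3.7.** Let the data be generated by $\theta^*\in\Theta_\sigma$ and a memoryless policy $\pi$. For $G\ge0$ and $\delta\in(0,1)$, put
$$\Delta=\sqrt{\frac{G+\log(2n/\delta)}n}.$$
In each case below, with probability at least $1-\delta$, the bound holds simultaneously for all $\hat\theta$ with $\ell_n(\theta^*)-\ell_n(\hat\theta)\le G$.

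**(a)** If $\Gamma$ is connected and $\pi(a\mid o)\ge\sigma$ whenever $o\in\Omega_a$, then
$$\operatorname{dist}(\theta^*,\hat\theta)\le\sigma^{-C(1+d)}\Delta.$$

**(b)** If $\pi(a\mid o)\ge\pi_{\min}>0$ for all $o,a$, then
$$\operatorname{dist}(\theta^*,\hat\theta)\le\sigma^{-C}\pi_{\min}^{-1/2}\Delta.$$

*Proof.* See Appendix E. ∎

The power of $\pi_{\min}$ in (b) is optimal. Assign two actions to complementary parts of $\Omega$, and play the forbidden action with probability $\pi_{\min}$. Then $d=\infty$ and $\nu=n\pi_{\min}$, so Corollary 3.3 requires $n\ge1/(512\pi_{\min}\varepsilon^2)$.

### 3.3 Sample complexity of a mask

**Theorem 3.8.** Let $\varepsilon\le1/16$. For every mask with $d\ge1$,
$$
\frac{\sigma^{-d/4}}{256\,\varepsilon^2}\ \le\ n^*(\Gamma,S,\sigma,\varepsilon)\ \le\ \frac{\sigma^{-C(1+d)}\log(1/\varepsilon)}{\varepsilon^2}.
$$
The upper bound also holds when $d=0$.

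*Proof.* For the lower bound, set $\nu=0$ in Corollary 3.3. For the upper bound, we may assume $d<\infty$. Choose uniformly among the permitted actions, and apply Theorem 3.7(a) to the maximum-likelihood estimator with $G=0$ and $\delta=1/4$. ∎

The depth can be evaluated for natural families of masks.

**Proposition 3.9.** Let $\Gamma$ be connected and $A\ge2$. Put $f=\min\{S,\min_a|\Omega\setminus\Omega_a|\}$.

**(a)** We have $d\le CA\log(1+f/A)$. If $f\ge2$, then also $d\ge\lfloor\log_{A+1}(f/2)\rfloor$.

**(b)** Let $k\ge2$ and $S=N=Ak+1$. The *band mask* $\Omega_a=\{(a-1)k,\ldots,ak\}$, for $1\le a\le A$, has $d=\Theta(A\log(S/A))$. No connected mask with the same $S$ and $A$ has larger depth.

*Proof.* See Appendix F. ∎

Combining the last two results gives the following.

**Corollary 3.10.** Let $S\to\infty$, with $\sigma=S^{-\Theta(1)}$ and $\varepsilon=1/16$.

1. For connected masks with a fixed number $A\ge2$ of actions, $n^*$ is polynomial in $S$ if and only if $f$ is bounded. If $f\to\infty$, then $n^*=S^{\Theta(\log f)}$.
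2. For band masks, $n^*=S^{\Theta(A\log(S/A))}$. In particular, $n^*=S^{\Theta(S)}$ when $k=2$.

## 4 Discussion

Within $\Theta_\sigma$, the coverage condition of Zhang et al. (2026) can be weakened to coverage of a mask of bounded ladder depth while keeping polynomial constants. No family of masks of unbounded depth allows this, whatever estimator or adaptive policy is used.

Visitation frequencies do not explain the obstruction. Under the policy in Theorem 3.8, every state-action pair has probability at least $\sigma^3$ at every time after the first. What is missing is variation in the beliefs held when those actions are taken.

The obstruction also persists with constant conditioning. With $\gamma=1/2$, the $\ell_1$ bounds in Theorem 3.2 are absolute constants, yet the lower bound is still of order $2^d$.

## 5 Limitations and future work

The universal constants in the two exponents of Theorem 3.8 do not match, and a factor $\log(1/\varepsilon)$ remains. The results are statistical and worst-case over $\Theta_\sigma$. We do not give efficient algorithms for maximizing the likelihood or computing $d$.

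Our upper bounds assume entrywise positive kernels, which Zhang et al. (2026) do not. Some observation noise is necessary under a mask, since a perfect sensor leaves the forbidden state-action pairs unvisited. A corresponding characterization for overcomplete POMDPs remains open.

## Appendix A

We prove Theorem 3.2. Fix a ladder of depth $h$. Adding a cut to $\mathcal C_0$ raises its size by one and its load by at most one. We may therefore add cuts with unused marks until $|\mathcal C_0|=\lfloor S/2\rfloor$.

**Step 1: Observations.** For each cut $i=(F_i,x_i,y_i)\in\mathcal C_0$, create a pair of states $(i,+),(i,-)$. Put
$$
p_i=\tfrac34\delta_{x_i}+\tfrac14\operatorname{Unif}(F_i),\qquad
q_i=\tfrac34\delta_{y_i}+\tfrac14\operatorname{Unif}(\Omega\setminus F_i),
$$
$$
O(\cdot\mid i,+)=\tfrac34p_i+\tfrac14q_i,\qquad
O(\cdot\mid i,-)=\tfrac14p_i+\tfrac34q_i.
$$
If $S$ is odd, add one extra state with emission $\frac34\delta_z+\frac14\operatorname{Unif}(\Omega)$, where $z$ is unmarked. The initial state is uniform.

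Every entry of $O$ is at least $1/(16N)$. Consider the matrix whose columns are the $p_i$, the $q_i$ and the extra emission. It equals $\frac34E+\frac14E'$, where $E$ has distinct standard basis columns and $E'$ is stochastic. It therefore retains at least half of the $\ell_1$ norm of any vector. So does the mixing matrix $\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$. Hence $\|Ox\|_1\ge\|x\|_1/4$.

**Step 2: Transitions.** For every action $a$, choose a permutation $\psi_a$ of $\mathcal C_0$ with
$$
\psi_a^{-1}(\mathcal C_{l+1})\subseteq\{i\in\mathcal C_l:a\text{ does not cross }i\}\qquad(0\le l<h).\tag{2}
$$
To do so, assign distinct preimages to the cuts of $\mathcal C_h$, then to the remaining cuts of $\mathcal C_{h-1}$, and so on through $\mathcal C_1$. The ladder inequality supplies enough choices at each stage. Extend the assignment to a permutation.

If $a$ does not cross $i$, say that it *favors* the sign $+$ when $\Omega_a\subseteq F_i$, and the sign $-$ otherwise.

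Under $\theta$, the state *resets* to the uniform distribution with probability $1-\gamma$. Otherwise, pair $i$ moves to pair $\psi_a(i)$, and the extra state stays fixed. In such a move, a favored sign flips with probability $1/3$. In all other cases the sign is kept.

Thus $T^a=(1-\gamma)\mathbf1\mathbf1^\top/S+\gamma M^a$. Up to permutations, $M^a$ has diagonal blocks that are identities or $\begin{pmatrix}2/3&0\\1/3&1\end{pmatrix}$. These blocks have inverses of $\ell_1$ operator norm at most $2$. Since $|\mathbf1^\top x|\le\|T^ax\|_1$,
$$
\tfrac\gamma2\|x\|_1\le\gamma\|M^ax\|_1\le2\|T^ax\|_1.\tag{3}
$$

**Step 3: The alternative.** Fix an action $a_0$ and a cut $i_1\in\mathcal C_h$. By (2), the cut $i_0=\psi_{a_0}^{-1}(i_1)$ lies in $\mathcal C_{h-1}$ and is not crossed by $a_0$. Let $\varsigma$ be its favored sign, and put
$$v=\tfrac13e_{(i_0,\varsigma)}-e_{(i_0,-\varsigma)}.$$
Let $u$ equal $1/S$ on the states of $\lfloor S/4\rfloor$ pairs, $-1/S$ on equally many other pairs, and zero elsewhere. Then $1/2\le\|u\|_1\le1$. Obtain $\theta'$ by replacing $T^{a_0}$ with
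$$T'=T^{a_0}+(1-\gamma)\eta\,uv^\top.$$
This changes only the reset distribution from pair $i_0$ under $a_0$. The matrix $T'$ is stochastic, with entries at least $1/(4S)$.

For $r=e_{(i_1,\varsigma)}-e_{(i_1,-\varsigma)}$, we have $r^\top T^{a_0}=\gamma v^\top$ and $r^\top u=0$. Thus $T'=(I+c\,ur^\top)T^{a_0}$, where $c=(1-\gamma)\eta/\gamma$. The first factor has inverse $I-c\,ur^\top$, whose $\ell_1$ operator norm is at most $1+c\le1/\gamma$. Together with (3), this proves part 1.

Under the identity permutation, the transition error is $(1-\gamma)\eta\|u\|_1\|v\|_1\ge\eta/3$. Under any other permutation, the observation error is at least $1/2$. This proves part 2.

**Step 4: Information.** Reveal to the estimator every reset and the current pair, counting the extra state as a pair of its own. Only the sign remains hidden. This can only increase the divergence. Count time $1$ as a reset.

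The conditional law of the sign given the augmented record is the same in both models. Indeed, the sign is uniform after a reset, because $u$ is constant on pairs. Between resets, the two models use the same kernels.

In the chain rule for the divergence, the only nonzero terms therefore come from the pair reached by a reset under $a_0$. Let $\bar v_t$ be the conditional mean of $v(s_t)$ given the record through $(o_t,a_t)$. The destination probabilities $p,p'$ satisfy $|p'/p-1|\le\eta|\bar v_t|\le\eta$. Their divergence is at most
$$\sum\frac{(p-p')^2}{p'}\le2\eta^2\,\mathbf1\{\bar v_t\ne0\}.$$

We have $\bar v_t=0$ unless the current pair is $i_0$. Suppose that it is, that $a_t=a_0$, and that the last reset produced the state at time $t-k$. Assume that $k<h$ and that there are no violations at times $t-k,\ldots,t$.

Applying (2) backwards shows that, for $0\le j\le k$, the pair at time $t-j$ lies in $\mathcal C_{h-1-j}$ and is not crossed by $a_{t-j}$. The sign is uniform at time $t-k$. Each observation raises the probability of the favored sign to $3/4$, and the following move returns it to $\frac34\cdot\frac23=\frac12$. Consequently,
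$$\bar v_t=\tfrac34\cdot\tfrac13-\tfrac14=0.$$

It follows that
$$
\mathbb P_\theta(a_t=a_0,\ \bar v_t\ne0)\le\gamma^h+\sum_{j=0}^{t-1}\gamma^j\,\mathbb P_\theta(\text{violation at }t-j).
$$
Summing over $t$ gives at most $n\gamma^h+2\nu$, which proves part 3. ∎

## Appendix B

We prove Lemma 3.4. Since $Q_a\succeq\Pi_o$ for $o\in\Omega_a$ and $\dim\ker\Pi_o=u$, we have $w\le u$. Put
$$\tau=\sigma^7,\qquad\tau_1=4A\tau,\qquad\tau_2=2S\tau_1.$$

**Step 1: Directions missed by a connected family.** We claim that every connected $\mathcal J$ admits a subspace $X$ of dimension at least $u-|\mathcal J|(u-w)$ with
$$
\|\Pi_ox\|\le\tau_1\|x\|\qquad(x\in X,\ o\in\Omega_{\mathcal J}).\tag{4}
$$

Order its actions as $a_1,a_2,\ldots$ and choose $o_j\in\Omega_{a_j}$ so that, for $j>1$, an earlier action also permits $o_j$. There is a $w$-dimensional space $E_j$ on which $\|\Pi_ox\|\le\tau\|x\|$ for all $o\in\Omega_{a_j}$. Its image $E'_j=(I-\Pi_{o_j})E_j$ also has dimension $w$, and the same inequalities hold on $E'_j$ with $4\tau$ in place of $\tau$.

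Let $Z_j$ be the orthogonal complement of $E'_j$ in $\ker\Pi_{o_j}$, so that $\dim Z_j=u-w$. Take $X=\ker\Pi_{o_1}\cap\bigcap_jZ_j^\perp$. For a unit vector $x\in X$, we have $(I-\Pi_{o_j})x\in E'_j$. Hence
$$\|\Pi_ox\|\le\|\Pi_{o_j}x\|+4\tau\qquad(o\in\Omega_{a_j}).$$
Induction on $j$ proves (4).

**Step 2: Choosing $Y$.** Let $v\in V$ be the given probability vector, and set $\Lambda=O\operatorname{diag}(v)$. Since $(\Lambda x)_o=x^\top D_ov$,
$$
|(\Lambda x)_o|\le\|\Pi_ox\|,\qquad\|\Lambda x\|_\infty\ge\sigma^3\|x\|.\tag{5}
$$

If $N\le4u$, take $Y=\Omega$. Otherwise, fix any $Y_0\subset\Omega$ of size $2u$. Let $\mathcal X$ be the compact set of unit vectors satisfying $\|\Pi_ox\|\le\tau_1$ for at least $u$ observations $o\in Y_0$.

Choose $0\le k\le2u+1$ and $x_1,\ldots,x_k\in\mathcal X$ to maximize $\operatorname{vol}_k(x_1,\ldots,x_k)/\tau_2^k$, where the empty family has value $1$. By maximality, each $x_i$ is at distance at least $\tau_2$ from the span of the others.

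Suppose $k=2u+1$. By counting, some $o\in Y_0$ satisfies $\|\Pi_ox_i\|\le\tau_1$ for $u+1$ of the vectors. The map $I-\Pi_o$ has rank $u$, so it annihilates a combination of these vectors with a unit coefficient vector. This combination has norm at most $\tau_1\sqrt{u+1}$ and at least $\tau_2/\sqrt{u+1}$. That is impossible, since $u+1\le S$.

Hence $k\le2u$. By maximality again, every vector of $\mathcal X$ is within $\tau_2$ of $X^*=\operatorname{span}(x_1,\ldots,x_k)$.

Choose a set $Y_1$ of $k$ rows giving a minor of largest absolute value in $[\Lambda x_1\ \cdots\ \Lambda x_k]$. Cramer's rule gives
$$
\|\Lambda x^*\|_\infty\le\sum_{o\in Y_1}|(\Lambda x^*)_o|\qquad(x^*\in X^*).\tag{6}
$$
Set $Y=Y_0\cup Y_1$.

**Step 3: Verifying (1).** Suppose (1) fails for $\mathcal J$. By a dimension count, the space $X$ from Step 1 contains a unit vector $x$ with $(\Lambda x)_o=0$ on $Y\setminus\Omega_{\mathcal J}$. By (4) and (5), $|(\Lambda x)_o|\le\tau_1$ throughout $Y$. If $Y=\Omega$, this already contradicts (5).

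Otherwise, $\mathcal J$ misses fewer than $u$ points of $Y_0$, so $x\in\mathcal X$. Apply (6) to a vector of $X^*$ within $\tau_2$ of $x$. This gives
$$
\|\Lambda x\|_\infty\le\tau_2+2S(\tau_1+\tau_2)\le32S^2A\sigma^7<\sigma^3,
$$
where we used $S,A\le1/\sigma$ and $\sigma\le1/64$. This again contradicts (5). ∎

## Appendix C

We prove Lemma 3.5 using two auxiliary lemmas.

**Lemma C.1.** Suppose $\Omega\supseteq W_0\supseteq\cdots\supseteq W_h\ne\varnothing$ and $|W_0|\le S/2$. If $|W_l\setminus\Omega_a|\ge|W_{l+1}|$ for every $a$ and every $l<h$, then $d\ge h$.

*Proof.* Give each $x\in W_0$ its own partner $y_x\notin W_0$, and use the cuts $(\{x\},x,y_x)$. Action $a$ does not cross this cut when $x\notin\Omega_a$. ∎

**Lemma C.2 (Cut packing).** Let $Y\subseteq\Omega$, and let $K\ge2$ be even. There is a set $Z\subseteq Y$ with two properties:

- $Z$ is empty or is covered by a connected family of at most $4|Y|/K$ actions.
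- There is a system of $\lfloor|Y\setminus Z|/2\rfloor$ cuts with load at most $2K$.

*Proof.* Remove from $Y$ disjoint sets of size $K$, each contained in some $\Omega_a$, until no further such set exists. Call these sets *tokens*. Their number is $q\le|Y|/K$.

Each $\Omega_a$ contains fewer than $K$ of the remaining points. Pair up those points, leaving at most one unused, and record the cut $(\{x\},x,y)$ for each pair. These cuts have load less than $K$.

Now maintain a partition of $\Omega$ into *clusters*, initially the tokens and singletons. A cluster is *active* if it contains an unspent token. Two clusters are *adjacent* if some $\Omega_a$ meets both. Repeat the following.

1. Merge adjacent active clusters until no two are adjacent. Stop if at most one active cluster remains.
2. Order the active clusters cyclically, and spend one token from each. For each of these clusters $F$, record $K/2$ cuts with set $F$. Use the first half of its token as inside marks and the second half of the next cluster's token as outside marks.
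3. Merge every cluster from step 2 with all clusters that were adjacent to it during step 2.

The process terminates because tokens are spent. An action that crosses a cut recorded in step 2 meets only one active cluster at that time. After step 3, its set $\Omega_a$ lies inside one cluster, so it crosses no later cut. The cuts from step 2 therefore have load at most $K/2$.

Let $Z$ be the union of the unspent tokens. All but at most one point of $Y\setminus Z$ have been used as marks, which proves the second property.

Suppose $Z\ne\varnothing$. Represent each merger of two clusters by an edge joining observations in a common $\Omega_a$. In step 3, choose each edge to have an endpoint in a cluster from step 2. After each token is contracted to a vertex, these edges form a forest in which every cluster ever formed is a subtree. Let $\mathcal T$ be the smallest subtree containing the unspent tokens.

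At most $q$ edges come from step 1, since each such merger reduces the number of active clusters.

Consider a round with $k$ active clusters in step 2, and contract within $\mathcal T$ all clusters present at that time. The result is a tree. Each of its leaves contains a token that is never spent, and is therefore active. All inactive vertices thus have degree at least two, so the degrees of the active vertices sum to at most $2k$. Step 3 of this round consequently contributes at most $2k$ edges to $\mathcal T$.

The round spends $k$ tokens, so $\mathcal T$ has at most $q+2q$ edges. Take one action for each of its edges and one for each of its tokens. This is a connected family of at most $4q$ actions covering $Z$. ∎

**Proof of Lemma 3.5.** Let $n_j$ count the indices $l$ with $2^j\le u_l<2^{j+1}$. We call $j$ a *scale*. Then $L=\sum_jn_j$ and $n_j\le2^j$.

**Step 1: The number of occupied scales.** List the scales with $n_j>0$ as $j_1>\cdots>j_J$. Let $l_k$ be the last index in scale $j_k$. For $1\le i\le r=\lfloor J/6\rfloor$, put
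$$W_i=\bigcup_{k=i}^rY_{l_{6k}}.$$
A geometric sum gives $|W_i|\le2^{j_{6i}+4}$. Hence $|W_1|\le S/2$. For $i<r$, applying (1) to a single action gives
$$
|W_i\setminus\Omega_a|\ge u_{l_{6i}+1}\ge2^{j_{6i+1}}\ge|W_{i+1}|.
$$
By Lemma C.1, $d\ge r-1$, and so $J\le6(d+2)$.

**Step 2: A system at each heavy scale.** Call $j$ *heavy* if $n_j\ge2^{11}$. In a heavy scale, two consecutive terms have difference $g=u_l-u_{l+1}\le2^{j+1}/n_j$.

Apply Lemma C.2 to $Y_l$ with $K=32g$. If $Z$ is nonempty, a connected family of at most $u_l/(2g)$ actions covers it, and (1) gives $|Y_l\setminus Z|\ge u_l/2$. If $Z$ is empty, (1) gives $|Y_l|\ge u_{l+1}\ge2^j$. In either case, there is a system $\mathcal D_j$ with
$$
|\mathcal D_j|=2^{j-2},\qquad\operatorname{load}(\mathcal D_j)\le2^{j+7}/n_j.
$$

**Step 3: Selecting scales.** Repeatedly select the remaining heavy scale $j$ with the largest $n_j$. Remove every heavy scale $i$ with $|i-j|\le2$ or $n_i\le2^{-|i-j|/2}n_j$. The removed counts, including $n_j$, sum to at most $8n_j$. The selected scales therefore carry at least one eighth of the total heavy count.

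Any two selected scales $i<j$ satisfy $j-i\ge3$ and $n_i>2^{-(j-i)/2}n_j$, whichever was selected first. For a selected $j$, summing over selected $i$ gives
$$
\sum_{i<j}|\mathcal D_i|\le\frac{|\mathcal D_j|}{7},\qquad
\sum_{i\le j}\operatorname{load}(\mathcal D_i)\le\frac{2^{j+8}}{n_j}.\tag{7}
$$

**Step 4: Building the ladder.** Process the selected scales in increasing order, starting from the empty system. At scale $j$, discard the cuts of $\mathcal D_j$ that share a mark with a cut already used. By (7), at least $2^{j-3}$ cuts remain.

Add them in full batches of size $\lfloor2^{j+8}/n_j\rfloor$. There are at least $\lfloor n_j/2^{11}\rfloor\ge n_j/2^{12}$ batches. By (7), each batch is at least as large as the load of the system obtained after adding it.

The successive nonempty systems, read in reverse, form a ladder with at most $\frac87\,2^{j_1-2}\le S/2$ cuts. Hence $d+1\ge2^{-15}\sum_{j\text{ heavy}}n_j$, and
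$$L\le2^{11}J+2^{15}(d+1)\le C(1+d).\qquad∎$$

## Appendix D

We prove Lemma 3.6. Condition on $\mathcal F_{t-1}$. Since $t\ge2$, all entries of $b_t$ are at least $\sigma$. Define
$$
\Sigma_0=b_tb_t^\top,\qquad
\Sigma_{l+1}=\sum_a\sum_{o\in\Omega_a}T^aD_o\Sigma_lD_o(T^a)^\top.
$$
Thus $\Sigma_l$ is the sum of $zz^\top$ over the unnormalized beliefs $z$ obtained from permitted observation-action sequences of length $l$. Each such $z$ has total mass between $\sigma^l$ and $1$.

Put $\kappa_l=\sigma^{19l+1}$ and $u_0=S-1$. We construct a strictly decreasing sequence $(u_l)$ such that $\Sigma_l$ has at least $S-u_l$ eigenvalues of size at least $\kappa_l$. This holds for $l=0$.

Suppose it holds for $l$, with $u_l>0$. Let $U$ be the span of the leading $S-u_l$ eigenvectors. Normalize any one of the vectors $z$ to a probability vector $v$. Its entries are at least $\sigma$, and $\Sigma_l\succeq\kappa_lvv^\top$.

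Choose $U_0\subseteq U\cap\mathbf1^\perp$ of dimension $S-u_l-1$, and put $V=U_0+\mathbb Rv$. This space has codimension $u_l$. A unit vector $y\in V$ can be written as $(\mathbf1^\top y)v+y_0$, with $y_0\in U_0$ and $\|y_0\|\le2\sqrt S$. Therefore
$$|x^\top y|\le3\sqrt{S\,x^\top\Sigma_lx/\kappa_l}\qquad\text{for every }x.$$
It follows that $\Sigma_l\succeq\sigma\kappa_l\Pi_V$, where $\Pi_V$ is the orthogonal projection onto $V$.

Apply Lemma 3.4 to $V$, and set $u_{l+1}=w$. Taking all actions in (1) shows that $w<u_l$. Since $D_o\Pi_VD_o\succeq\sigma^2\Pi_o$, every action satisfies
$$\Sigma_{l+1}\succeq\sigma^3\kappa_l\,T^aQ_a(T^a)^\top.$$
For an action attaining $w$, the right side has at least $S-w$ eigenvalues of size at least $\sigma^{3+2+14}\kappa_l=\kappa_{l+1}$. This completes the induction.

By Lemma 3.5, the sequence reaches zero within $L\le C(1+d)$ steps, where $L$ can be fixed independently of $b_t$. Also, $\lambda_{\min}(\Sigma_{l+1})\ge\sigma^4\lambda_{\min}(\Sigma_l)$ for every $l$. Hence $\Sigma_L\succeq\kappa_LI$.

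A permitted sequence of length $L$ has conditional probability at least $\sigma^L\mathbf1^\top z$ and produces the belief $z/(\mathbf1^\top z)$. Thus
$$\mathbb E[b_{t+L}b_{t+L}^\top\mid\mathcal F_{t-1}]\succeq\sigma^L\Sigma_L\succeq\sigma^{21L}I.\qquad∎$$

## Appendix E

We prove Theorem 3.7. Kernels and beliefs without accents belong to $\theta^*$.

**Step 1: From likelihood to prediction.** Round every entry of $\hat\theta$ up to a positive multiple of $1/(Nn)$, and renormalize each distribution. The resulting parameter $\tilde\theta$ lies in a fixed net of size at most $(Nn)^{S+SN+AS^2}$. Each entry of $\tilde\theta$ is at least the corresponding entry of $\hat\theta$ divided by $1+1/n$. Consequently,
$$\ell_n(\tilde\theta)\ge\ell_n(\hat\theta)-2,\qquad\operatorname{dist}(\tilde\theta,\hat\theta)\le2S/n.$$
It suffices to bound the error of $\tilde\theta$.

Given $\mathcal F_{t-1}$, the triple $(o_t,a_t,o_{t+1})$ has law $\pi(a\mid o)[OT^aD_ob_t]_{o'}$. For a fixed net point, let $\alpha_t$ be the Hellinger affinity between this law and its counterpart under $\tilde\theta$.

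Fix a parity. Split the trajectory into two-step pieces starting at the times $t<n$ of that parity, with single steps at the ends if needed. The square root of a piece's likelihood ratio has conditional mean $\alpha_t$, or at most $1$ for an end piece. Hence
$$\mathbb E\Big[e^{(\ell_n(\tilde\theta)-\ell_n(\theta^*))/2}\prod_t\alpha_t^{-1}\Big]\le1,$$
where the product runs over those starting times.

Apply Markov's inequality, a union bound over the net and both parities, and $1-\alpha\le-\log\alpha$. With probability at least $1-\delta/2$, every candidate with gap at most $G$ satisfies
$$\sum_{t<n}(1-\alpha_t)\lesssim n\Delta^2.$$

Let $B=[b_1\ \cdots\ b_{n-1}]/\sqrt{n-1}$, and define $\tilde B$ likewise. Both have norm at most $1$. Put
$$R=O^\dagger\tilde O,\qquad H_a=(T^a)^{-1}R\tilde T^a,$$
so that $\|R\|,\|H_a\|\lesssim1$. Marginalizing to $o_t$ cannot decrease affinity, and $(p-q)^2\le4(\sqrt p-\sqrt q)^2$ for $p,q\in[0,1]$. Multiplying the one-step and two-step prediction errors by $O^\dagger$ and $(T^a)^{-1}O^\dagger$, respectively, therefore gives
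$$
\|R\tilde B-B\|\lesssim\Delta,\qquad
\sqrt{\pi(a\mid o)}\,\|H_a\tilde D_o\tilde B-D_oB\|\lesssim\Delta.\tag{8}
$$

**Step 2: Conditioning of the beliefs.** In both cases, $\mathbb E[b_{t+L}b_{t+L}^\top\mid\mathcal F_{t-1}]\succeq\beta I$ for $t\ge2$. In case (a), Lemma 3.6 gives $\beta=\sigma^{21L}$. In case (b), take $L=1$ and $\beta=\pi_{\min}\sigma^6$, because the conditional second moment dominates
$$\pi_{\min}\,T^a\operatorname{diag}(b_t)O^\top O\operatorname{diag}(b_t)(T^a)^\top.$$

Put $\rho^2=\beta/(4L)$. Define $\xi=\Delta/\rho^2$ in case (a) and $\xi=\Delta/\rho$ in case (b). It suffices to prove an error bound $\lesssim\xi$. Since all distances are at most $2S$, we may assume $\xi\le\sigma^{C_0}$ for a sufficiently large universal $C_0$. In particular,
$$n\ge\sigma^{-2C_0}\rho^{-2}\log(2/\delta).$$

We use the following consequence of Tropp (2011, Theorem 3.1). Let $X_j$ be adapted $S\times S$ matrices with $0\preceq X_j\preceq I$. If their conditional means sum almost surely to at least $mI$, then
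$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jX_j\Big)\le m/2\Big)\le Se^{-m/8}.$$
Apply this to $X_j=b_{2+jL}b_{2+jL}^\top$ for $1\le j\le\lfloor(n-3)/L\rfloor$. With probability at least $1-\delta/2$, we obtain $\sigma_{\min}(B)\ge\rho$.

By (8), $\sigma_{\min}(R\tilde B)\ge\rho/2$. Thus $\sigma_{\min}(R)\ge\rho/2$ and $\sigma_{\min}(\tilde B)\gtrsim\rho$. Multiplying by a right inverse of $\tilde B$, and using $\mathbf1^\top B=\mathbf1^\top\tilde B$, we obtain
$$
\|\mathbf1^\top R-\mathbf1^\top\|\lesssim\Delta/\rho,\qquad
\|H_a\tilde D_o-D_oR\|\lesssim\Delta/\rho\quad\text{whenever }\pi(a\mid o)\ge\sigma.\tag{9}
$$

**Step 3: Aligning the actions.** We claim that $\|H_a-H_{a'}\|\lesssim\xi$ for all $a,a'$.

In case (a), (9) gives $\sigma_{\min}(H_a\tilde D_o)\gtrsim\rho$ for $o\in\Omega_a$, so $\sigma_{\min}(\tilde D_o)\gtrsim\rho$. If $o\in\Omega_a\cap\Omega_{a'}$, subtract the two instances of (9) and invert $\tilde D_o$. This proves the claim for overlapping actions. Connectivity extends it to all pairs, at the cost of a factor at most $A$.

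For case (b), let $v,\tilde v$ be the averages of the true and candidate beliefs over $t<n$. Every entry of $v$ is at least $\sigma/2$. The matrix $\Phi=[D_ov]_{o\in\Omega}=\operatorname{diag}(v)O^\top$ therefore has $\sigma_{\min}(\Phi)\ge\sigma^2/2$. Define $\tilde\Phi$ likewise.

Averaging the columns in (8) gives
$$\|H_a\tilde\Phi-\Phi\|\lesssim\Delta/\sqrt{\pi_{\min}}\le\xi\qquad\text{for every }a.$$
Hence $\sigma_{\min}(\tilde\Phi)\gtrsim1$. Subtracting the bounds for $a$ and $a'$ proves the claim.

**Step 4: Recovering the permutation.** Every observation has an action of probability at least $1/A\ge\sigma$. By (9) and Step 3, $\|H_a\tilde D_o-D_oR\|\lesssim\xi$ for all $a,o$. Summing over $o$ gives $\|H_a-R\|\lesssim\xi$. Therefore
$$
|R_{ij}|\,\|\tilde O(\cdot\mid j)-O(\cdot\mid i)\|\lesssim\xi,\qquad
\|R\tilde T^a-T^aR\|\lesssim\xi.\tag{10}
$$

By (9), column $j$ of $R$ has an entry of magnitude at least $1/(2S)$, say in row $\phi(j)$. By (10),
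$$\|\tilde O(\cdot\mid j)-O(\cdot\mid\phi(j))\|\lesssim\xi.$$
Distinct columns of $O$ are at distance at least $\sqrt2\,\sigma$, so (10) also gives $|R_{ij}|\lesssim\xi$ for $i\ne\phi(j)$. Using the column sums once more, we get $\|R-P\|\lesssim\xi$, where $Pe_j=e_{\phi(j)}$.

In both cases, the average beliefs satisfy $\|R\tilde v-v\|\lesssim\Delta$ and $v\ge\sigma/2$ entrywise. Thus $P$ has no zero row and is a permutation matrix. It follows that
$$\|\tilde O-OP\|\lesssim\xi,\qquad\|\tilde T^a-P^\top T^aP\|\lesssim\xi.$$
Converting to entrywise norms and substituting the value of $\xi$ proves both parts. ∎

## Appendix F

We prove Proposition 3.9. Let $t_A(m)$ be the number of iterations of the nondecreasing map $m\mapsto m-\lceil m/A\rceil$ needed to reach zero.

For $m\le A$, we have $t_A(m)=m$. For $m>A$, an iteration multiplies $m$ by a factor between $(1-1/A)^2$ and $1-1/A$, and leaves it at least $A-1$. Hence
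$$t_A(m)=\Theta\big(A\log(1+m/A)\big).$$

In a connected mask, every system satisfies $\operatorname{load}(\mathcal C)\ge\lceil|\mathcal C|/A\rceil$. A cut that $a$ does not cross has a mark outside $\Omega_a$. Since marks are distinct, every ladder of positive depth has $|\mathcal C_1|\le f$. Therefore
$$d\le t_A(f),\qquad d\le t_A(\lfloor S/2\rfloor)-1.\tag{11}$$

For the lower bound in (a), let $h=\lfloor\log_{A+1}(f/2)\rfloor$, and let $W_h$ be a singleton. Form $W_l$ as the union of $W_{l+1}$ with, for every $a$, a set of $|W_{l+1}|$ observations outside $\Omega_a$. Then $|W_l|\le(A+1)^{h-l}\le f/2$, so these choices are always possible. Lemma C.1 gives $d\ge h$.

For (b), each band has $k-1$ interior points, which belong to no other band, and $A(k-1)\ge\lfloor S/2\rfloor$. List $\lfloor S/2\rfloor$ interior points, taking them from the bands in cyclic order. Each band contains at most $\lceil m/A\rceil$ of the first $m$ points.

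Apply Lemma C.1 to the initial segments whose lengths are $\lfloor S/2\rfloor$ and its successive positive iterates under the map above. This gives $d\ge t_A(\lfloor S/2\rfloor)-1$, which attains the general upper bound in (11). ∎
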